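# Stable Throughput of Multinode Cognitive Relaying: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanous and Ephremides studied a primary link whose failed packets are relayed, under perfect sensing, by all the secondary nodes that decode them. Their main theorem gives a stability condition for this system. We show that the condition is exact for one secondary node, and necessary but in general not sufficient for two or more. The theorem therefore cannot be proved as printed. We give a short, self-contained proof of the exact condition: the arrival rate times the mean number of slots used by one packet must be less than one. The proof covers any number of nodes, asymmetric links, stationary ergodic arrivals, and arbitrary fading that is independent across links and i.i.d. across slots, provided the direct link succeeds with probability strictly between zero and one. When every node can decode and relay with positive probability, we deduce that the primary and the secondary users either all gain from relaying or none does. If, moreover, the network is symmetric and decoding is not certain, relaying helps exactly from some number of nodes onward, and each further node then helps strictly. The same argument proves their stability theorem for imperfect sensing without relaying.

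## I. Introduction

A secondary user that transmits in the idle slots of a licensed primary user can repay it by forwarding its failed packets. With bursty traffic, the value of this service is measured by the stable throughput, the supremum of the primary arrival rates for which all queues carrying primary packets are stable. The single-relay problem was treated by Simeone, Bar-Ness and Spagnolini [2] and, for a multiple-access uplink, by Sadek, Liu and Ephremides [3].

Fanous and Ephremides [1] considered $N$ secondary nodes, where all those that decode a failed packet forward it together with a space-time code. Their main result is a stability condition for this protocol (Theorem 5 of [1], extended to asymmetric networks in its Appendix B). The proof applies Loynes' criterion to the primary queue, finds its idle probability by Little's law, and applies the criterion again to each relaying queue separately. The dependence on $N$ is then derived by manipulating binomial sums and sums over subsets. All our references to [1] are to the arXiv version.

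Two later works are closest to ours. Kulkarni and Banerjee [4, Claim 1] study a different protocol, in which the source and the relays retransmit a failed packet at once, so that no relaying queue holds more than one packet. Using signal flow graphs and Mason's gain formula, they obtain a throughput of the same algebraic form as (5) below. Papadopoulos, Chatzidiamantis and Georgiadis [5] treat one relay with i.i.d. arrivals. They view all primary packets as a single queue and observe that immediate and deferred forwarding have the same stable throughput. Neither the form of (5) nor the single-queue viewpoint is therefore new. The backward construction in our Lemma 1 is due to Loynes [6]; see also [7].

In this paper, we apply that viewpoint to the protocol of [1]. The channel carries one primary packet whenever any is waiting anywhere in the network, so it suffices to count the slots that one packet uses. The individual queues need no analysis, and no queueing theorem is quoted. The count also shows that **Theorem 5 of [1] is false as stated for $N\ge2$**. We prove the exact condition that replaces it. From that condition we recover the parts of the original that are true, namely necessity for all $N$ and sufficiency for $N=1$. We also prove the printed formula for the decoupled model implicit in its derivation. Finally, the conclusion of [1] that the primary and secondary users gain together, stated there for $N=1$, is extended to every $N$.

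Section II gives the model and Section III the stability lemma. Section IV treats imperfect sensing. Section V contains the main theorem and its consequences, Section VI gives numerical counterexamples, and Section VII concludes.

## II. System Model

There is one primary source-destination pair and there are $N$ saturated secondary pairs. Time is slotted, a transmission takes one slot, and buffers are infinite. The queues carrying primary packets start empty.

Let $X_t$ be the number of new primary packets available at the start of slot $t$. The sequence $(X_t)_{t\in\mathbb Z}$ is stationary, ergodic and independent of the channels, with mean $\lambda_P\in(0,\infty)$. Ergodicity is implicit in [1], since Loynes' criterion requires it.

### A. Channel Model

Fading is i.i.d. across slots and independent across links, with arbitrary distributions. Let $G_P$ and $G_j$ be the powers received at the primary destination from the primary source and from secondary source $j$. A primary packet is decoded when its SINR exceeds $\beta_P$, and the noise power is $N_0$. Acknowledgments are immediate and error-free.

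The interference-free success probability of the direct link, written $\mu_P^{\max}$ in [1], is
$$\mu_0=\Pr[G_P>\beta_PN_0].$$
We assume throughout that $0<\mu_0<1$.

### B. Multiple Access Protocol

The primary source transmits its oldest packet whenever its queue is nonempty. In a slot that it takes to be free, secondary source $j$ transmits its own packet with probability $q_j$. It misses an ongoing primary transmission with probability $P_e^{(j)}$. Sensing errors and access decisions are independent of each other, across nodes and slots, and of the arrivals and the links to the primary destination. Sensing is *perfect* if there are neither misses nor false alarms.

## III. Queue Stability

*Definition 1 ([8], as used in [1]):* A system is *stable* if its vector of queue lengths converges in distribution to a finite random vector.

Only the queues carrying primary packets are counted. We call a system *work-conserving* if it has the following two properties.

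- Each packet carries a mark that fixes the outcomes of its successive transmissions, and hence the total number $S\ge1$ of transmissions it needs before leaving. The marks are i.i.d. and independent of the arrivals.
- Exactly one packet is transmitted in every slot in which any is present. It is chosen by a fixed rule from the packets present, their order of arrival and their past transmissions.

The first property holds in all the systems below. Channel realizations are i.i.d. across slots, and the packet to be sent is chosen before the current realization is seen. We may therefore give each packet its own i.i.d. sequence of realizations, one for each of its transmissions, without changing the law of the queues.

*Lemma 1:* Consider a work-conserving system with $\mathbf E S<\infty$, and put $\rho=\lambda_P\mathbf E S$.

(i) The fraction of slots in which the system is empty tends to $(1-\rho)^+$ almost surely.

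(ii) If $\rho<1$, the system is stable.

(iii) If $\rho>1$, the number of packets present tends to infinity almost surely.

(iv) If $\rho=1$, the system is not stable, provided that $\mathbf ES>1$ and that, given the arrivals and all earlier outcomes, each transmission removes its packet with probability at least some fixed $\delta>0$.

*Proof:* Let $A_t$ be the sum of $S$ over the $X_t$ new packets of slot $t$. The product of an ergodic sequence and an independent i.i.d. sequence is ergodic [9]. Thus $(A_t)$ is stationary and ergodic with mean $\rho$, and by Birkhoff's theorem its forward and backward averages tend to $\rho$ almost surely.

Let $W_t$ be the number of transmissions still owed, at the start of slot $t$, to packets from earlier slots. Then $W_{t+1}=(W_t+A_t-1)^+$. If the system starts empty at time $s$, induction gives
$$W_t=\max_{s\le u\le t}\ \sum_{v=u}^{t-1}(A_v-1).\tag{1}$$

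(i) Take $s=0$. The number of empty slots before $t$ is
$$I_t=W_t-\sum_{v=0}^{t-1}(A_v-1)=\max_{0\le u\le t}\ \sum_{v=0}^{u-1}(1-A_v).$$
The last sum is $(1-\rho)u+o(u)$, so $I_t/t\to(1-\rho)^+$.

(ii) The sums $M_k=\sum_{v=-k}^{-1}(A_v-1)$, $k\ge0$, tend to $-\infty$. They therefore attain their maximum at a finite random index $\kappa$. If the system starts empty at time $-n$ with $n\ge\kappa$, then (1) gives
$$W_{-\kappa}=\max_{\kappa\le k\le n}(M_k-M_\kappa)=0.$$
All these systems are empty at time $-\kappa$ and receive the same input afterwards, so they have the same queue lengths at time $0$. The queue vector at time $0$ thus converges almost surely to a finite limit as $n\to\infty$. By stationarity, it has the law of the queue vector at time $n$ in the system started at $0$.

(iii) By (1), $W_t\ge(\rho-1)t+o(t)$. No single packet is owed more than $\max_{0\le v<t}A_v$, which is $o(t)$ because the averages of $A_v$ converge. Hence the number of packets tends to infinity.

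The boundary case (iv) is proved in the Appendix. ∎

In our applications, $\mathbf ES$ is infinite only when $S=\infty$ with positive probability. Infinitely many packets then never leave, and the system is not stable.

## IV. Imperfect Sensing Case

In this section there is no relaying. The first statement below is Theorem 3 of [1].

*Theorem 1:* Let $B_1,\dots,B_N$ be independent Bernoulli variables with means $q_jP_e^{(j)}$, independent of the fading. The primary queue is stable if and only if
$$\lambda_P<\mu_I:=\Pr\Big[G_P>\beta_P\Big(N_0+\sum_jB_jG_j\Big)\Big].\tag{2}$$
Under Rayleigh fading, with $a_j=\mathbf EG_P/(\beta_P\mathbf EG_j)$,
$$\mu_I=\mu_0\prod_{j=1}^N\Big(1-\frac{q_jP_e^{(j)}}{1+a_j}\Big).\tag{3}$$

*Proof:* Node $j$ interferes when it both misses the primary and chooses to transmit, an event with indicator $B_j$. So $S$ is geometric with success probability $\mu_I\le\mu_0<1$, and Lemma 1 gives (2).

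Under Rayleigh fading all received powers are exponential. Conditioning on the interference, as is standard (see, e.g., [10]), gives
$$\mu_I=\mu_0\prod_j\mathbf E\,e^{-\beta_PB_jG_j/\mathbf EG_P}.$$
The $j$th exponential equals $1$ when $B_j=0$ and has mean $a_j/(1+a_j)$ when $B_j=1$. This is (3). ∎

Conditioning (2) on the set of nodes that miss the primary, and on the subset of them that transmit, gives the double sum printed in [1]. In the symmetric Rayleigh case, stability is equivalent to
$$\frac{qP_e}{1+a}<1-\Big(\frac{\lambda_P}{\mu_0}\Big)^{1/N}.$$
Solving for $q$ or $a$ yields the limits on access probability and power found there. With perfect sensing the threshold is $\mu_0$.

## V. Relaying in the Perfect Sensing Case

### A. Relaying Protocol

The protocol is that of [1]. Secondary source $j$ decodes a primary transmission with probability $P_d^{(j)}$, independently of the other sources and of the primary destination. Let $\mathcal M$ be the random set of secondary sources that decode it.

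If the destination succeeds, the packet leaves the system. If the destination fails and $\mathcal M\neq\varnothing$, the packet moves to the relaying queues of the nodes in $\mathcal M$. Otherwise it stays at the primary source. A transmission thus removes the packet from the primary queue with probability
$$\mu_P=1-(1-\mu_0)\Pr[\mathcal M=\varnothing].$$

When the primary source is idle, the oldest stored packet is sent by the set $T$ of nodes holding it, while all other nodes stay silent. With the orthogonal space-time code of [1], the received powers add, so the attempt succeeds with probability
$$\phi(T)=\Pr\Big[\sum_{j\in T}G_j>\beta_PN_0\Big].$$
Attempts continue until the packet is delivered. Secondary packets are sent only when no primary packet remains in the system.

Put $P_s^{(j)}=\mathbf E[\phi(\mathcal M)\mid j\in\mathcal M]$. The stability condition asserted in Appendix B of [1] is
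$$\lambda_P<\min_j\lambda^{(j)},\qquad \lambda^{(j)}=\frac{\mu_P}{1+(1-\mu_0)P_d^{(j)}/P_s^{(j)}}.\tag{4}$$
Theorem 5 of [1] is the symmetric case of (4).

### B. Protocol Analysis

*Theorem 2:* The system formed by the primary queue and the $N$ relaying queues is stable if and only if
$$\lambda_P<\lambda^*:=\frac{\mu_P}{1+(1-\mu_0)\displaystyle\sum_{T\ne\varnothing}\frac{\Pr[\mathcal M=T]}{\phi(T)}}.\tag{5}$$
The sum runs over sets of positive probability, and $\lambda^*=0$ if one of them has $\phi(T)=0$. When $\lambda^*>0$, the long-run fraction of slots left for secondary traffic is $(1-\lambda_P/\lambda^*)^+$.

*Proof:* The system is work-conserving. The primary source sends a packet $1/\mu_P$ times on average. The last of these transmissions hands the packet to the set $T$ with probability $(1-\mu_0)\Pr[\mathcal M=T]/\mu_P$, and $T$ then sends it $1/\phi(T)$ times on average. Therefore
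$$\mathbf ES=\frac1{\mu_P}+\frac{1-\mu_0}{\mu_P}\sum_{T\neq\varnothing}\frac{\Pr[\mathcal M=T]}{\phi(T)}=\frac1{\lambda^*}.$$
Now apply Lemma 1. In part (iv), $\mathbf ES>1$ because $\mu_0<1$, and $\delta$ is the least of $\mu_0$ and the $\phi(T)$ in the sum. ∎

For the rest of this section, assume that $P_d^{(j)}>0$ and $\phi(\{j\})>0$ for every $j$. This always holds under Rayleigh fading.

*Proposition 1:*

(i) Condition (4) is necessary for stability, and it is sufficient when $N=1$.

(ii) If $N\ge2$ and every $P_d^{(j)}<1$, then $\lambda^*<\min_j\lambda^{(j)}$, so (4) is not sufficient.

(iii) Suppose instead that relaying queue $j$, when nonempty, delivered a packet with probability $P_s^{(j)}$ in every idle slot of the primary source, independently of everything else. Then this queue and the primary queue would be jointly stable if and only if $\lambda_P<\lambda^{(j)}$.

*Proof:* Drop the sets that do not contain $j$ and use Jensen's inequality:
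$$\sum_{T\ne\varnothing}\frac{\Pr[\mathcal M=T]}{\phi(T)}\ \ge\ P_d^{(j)}\,\mathbf E\Big[\frac1{\phi(\mathcal M)}\,\Big|\,j\in\mathcal M\Big]\ \ge\ \frac{P_d^{(j)}}{P_s^{(j)}}.\tag{6}$$
Hence $\lambda^*\le\lambda^{(j)}$. Both steps are equalities when $N=1$, and the first is strict under the hypotheses of (ii).

In (iii), the two queues form a work-conserving system. A packet enters queue $j$ with probability $(1-\mu_0)P_d^{(j)}/\mu_P$ and then needs $1/P_s^{(j)}$ slots on average. So $\mathbf ES=1/\lambda^{(j)}$, and Lemma 1 applies. ∎

The service process used in [1] is the one in (iii). It differs from the protocol in two ways, which correspond to the two steps of (6). It serves queue $j$ even in slots that are spent on packets $j$ does not hold. It also draws new partners for $j$ at every attempt, whereas the holders of a packet are fixed.

To compare relaying with no relaying, define
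$$\theta=1-\frac{\mu_0}{\mu_P},\qquad r=\mathbf E\Big[\frac1{\phi(\mathcal M)}\,\Big|\,\mathcal M\ne\varnothing\Big].$$
Here $\theta>0$ is the fraction of packets that are relayed, and $r$ is the mean number of relay slots that such a packet uses. Since $1/\lambda^*=1/\mu_P+\theta r$ and $1/\mu_P=(1-\theta)/\mu_0$,
$$\frac1{\mu_0}-\frac1{\lambda^*}=\theta\Big(\frac1{\mu_0}-r\Big).\tag{7}$$

*Proposition 2:* For every $N\ge1$, the following are equivalent.

(a) $r<1/\mu_0$.

(b) Relaying increases the primary stable throughput, that is, $\lambda^*>\mu_0$.

(c) At any given $\lambda_P<\mu_0$, and with the secondary transmission parameters fixed, relaying increases the throughput of each secondary node that has positive throughput without relaying.

For $N=1$, the condition reads $\phi(\{1\})>\mu_0$.

*Proof:* Equation (7) shows that (a) and (b) are equivalent. The outcomes of secondary transmissions in successive free slots are i.i.d., with the same law in both systems. By the strong law of large numbers, each secondary throughput is a constant times the fraction of free slots. That fraction is $(1-\lambda_P/\lambda^*)^+$ with relaying and $1-\lambda_P/\mu_0$ without it. So (b) and (c) are equivalent. ∎

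We now add nodes one at a time from a fixed infinite sequence, and write $\lambda_N^*$, $\theta_N$ and $r_N$.

*Proposition 3:*

(i) If $\sum_jP_d^{(j)}=\infty$ and $\inf_j\phi(\{j\})>0$, then $\lambda_N^*\to1/(2-\mu_0)$, which exceeds $\mu_0$.

(ii) Suppose the network is symmetric, meaning that the $G_j$ are identically distributed and $P_d^{(j)}=P_d\in(0,1)$. Then there is a finite $N^*$ such that relaying helps if and only if $N\ge N^*$, and $\lambda_N^*$ is strictly increasing for $N\ge N^*$.

*Proof:* (i) Let $\varepsilon=\inf_j\phi(\{j\})$. A set of relays succeeds whenever one of its members would succeed alone, so $\phi(T)\ge1-(1-\varepsilon)^{|T|}$. By the Borel–Cantelli lemma, $|\mathcal M|\to\infty$ almost surely. Thus $\mu_P\to1$, and the sum in (5) tends to $1$ by bounded convergence. Finally, $1-\mu_0(2-\mu_0)=(1-\mu_0)^2>0$.

(ii) Here $\phi(T)=\phi(|T|)$ is nondecreasing in $|T|$. Let $f_N$ be the law of $|\mathcal M|$ given $\mathcal M\neq\varnothing$. The ratio $f_{N+1}(k)/f_N(k)$ is proportional to $1/(N+1-k)$, and is infinite at $k=N+1$. So $f_{N+1}-f_N$ is nonpositive below some $k_0\ge1$ and nonnegative from $k_0$ on. Therefore
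$$r_{N+1}-r_N=\sum_{k\ge1}\big(f_{N+1}(k)-f_N(k)\big)\Big(\frac1{\phi(k)}-\frac1{\phi(k_0)}\Big)\le0.$$
Also, $\theta_N$ is strictly increasing, because $\mu_P$ is. Once the right side of (7) is positive, it therefore increases strictly with $N$. By (i), it is eventually positive. ∎

## VI. Numerical Results

The following examples can all be realized with Rayleigh fading by choosing the mean link gains.

*Example 1 (failure of Theorem 5 of [1]).* Take a symmetric network with $N=2$, $\mu_0=P_d=1/2$ and $\phi(1)=9/10$. Then $\mu_P=7/8$ and $P_s\ge9/10$, so the threshold in (4) is at least $63/92$. Condition (4) thus declares the rate $\lambda_P=2/3$ stable.

However, a packet needs $8/7$ primary transmissions on average, and a fraction $3/7$ of the packets need at least one relay slot. The demand per slot is at least
$$\frac23\Big(\frac87+\frac37\Big)=\frac{22}{21}>1.$$
No order of serving the relaying queues can meet it.

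The gap can be large. For the values $\mu_0=P_d=0.3$ used in Section VII of [1], the threshold in (4) tends to $1/1.21\approx0.83$ as $N\to\infty$. The true limit is $1/1.7\approx0.59$.

*Example 2 (an extra node can hurt).* Take a symmetric network with $\mu_0=1/2$, $P_d=1/10$ and $\phi(1)=1/100$. Then
$$1/\lambda_1^*=6/0.55<11,\qquad 1/\lambda_2^*\ge10/0.595>16.$$
The restriction to $N\ge N^*$ in Proposition 3(ii) therefore cannot be dropped.

*Example 3 (many nodes need not help).* Let $P_d^{(1)}=1/2$ and $\sum_{j\ge2}P_d^{(j)}\le1/2$. Then $\Pr[\mathcal M=\{1\}]\ge1/4$, so $\lambda_N^*\le4\phi(\{1\})/(1-\mu_0)$ for every $N$. This is below $\mu_0$ when $\phi(\{1\})$ is small. In asymmetric networks, some hypothesis like that of Proposition 3(i) is needed.

## VII. Conclusion and Future Work

Under perfect sensing, the stable throughput of the relaying protocol of [1] is the reciprocal of the mean number of slots used by one packet. This agrees with the formula of [1] for one secondary node and corrects it for several. Under the hypotheses of Propositions 2 and 3, the main qualitative conclusions of [1] remain valid: enough relays help the primary user, and the secondary users gain exactly when it does. We have not treated relaying under imperfect sensing. There the system can idle or collide while primary packets are waiting, and Lemma 1 does not apply directly.

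## Appendix: Proof of Lemma 1(iv)

Suppose that $\rho=1$ and the system is stable. By tightness, there is an $m$ such that, for every $t$, at most $m$ packets are carried into slot $t$ with probability at least $3/4$. Since $\lambda_P=1/\mathbf ES<1$, the ergodic theorem gives an $L$ such that
$$\Pr[X_t+\dots+X_{t+L-1}<L-m]\ge3/4.$$
With probability at least $1/2$ both events occur, and fewer than $L$ packets are then available during slots $t,\dots,t+L-1$.

Given the arrivals and the outcomes before slot $t$, every transmission in these slots removes its packet with probability at least $\delta^L$ in total. If this happens as well, one of the $L$ slots is empty. Hence $\mathbf EI_{kL}\ge k\delta^L/2$ for all $k$. But part (i) and bounded convergence give $\mathbf EI_t/t\to0$, a contradiction. ∎

## References

[1] A. Fanous and A. Ephremides, "Stable throughput in a cognitive wireless network," arXiv:1205.1731, 2012.

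[2] O. Simeone, Y. Bar-Ness, and U. Spagnolini, "Stable throughput of cognitive radios with and without relaying capability," *IEEE Trans. Commun.*, vol. 55, no. 12, 2007.

[3] A. K. Sadek, K. J. R. Liu, and A. Ephremides, "Cognitive multiple access via cooperation: Protocol design and performance analysis," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[4] K. Kulkarni and A. Banerjee, "On stable throughput of cognitive radio networks with cooperating secondary users," arXiv:1607.08394, 2016.

[5] A. Papadopoulos, N. D. Chatzidiamantis, and L. Georgiadis, "Network coding techniques in cooperative cognitive networks," arXiv:1808.00263, 2018.

[6] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[7] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[8] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, vol. 26, 1994.

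[9] K. Petersen, *Ergodic Theory*. Cambridge University Press, 1983.

[10] F. Baccelli, B. Błaszczyszyn, and P. Mühlethaler, "An Aloha protocol for multihop mobile wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.
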